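# An Elementary Proof of the Entropy Bound for Averaged Sampling Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parhi and Adcock showed that if the uniform entropy numbers of a star-shaped model class decay like $n^{-\alpha}$, then every interpolant from the class of $n$ noiseless random samples has expected $\mathrm L^2$-error $O(n^{-\alpha/(2\alpha+1)})$. We prove this in a few lines, for every $\alpha>0$ and every $n$, without star-shapedness. The proof uses one finite cover, Jensen's inequality, and the probability $(1-\mu(A))^n$ that the sample misses a set $A$. No concentration inequality, symmetrization, or chaining is needed. Summing the same estimate over scales improves the exponent to $\min\{\alpha,1/2\}$, up to a logarithm at $\alpha=1/2$. The resulting rate is optimal among bounds that are uniform in the sampling measure.**

***Index Terms*—Entropy numbers, interpolation, Occam's razor, random sampling, sampling numbers.**

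## I. Introduction

How accurately a function can be recovered from $n$ of its values depends on the size of the model class known to contain it. Sampling numbers measure the accuracy, and entropy numbers measure the size. For random data sites, Parhi and Adcock [11] bounded the former by the latter, using the empirical-process machinery of nonparametric regression.

That machinery compares empirical and population norms over the whole class. For exact data, no such comparison is necessary. An interpolant can be far from the truth only on a set that contains no data site. A cover of the class supplies a finite list of candidates for this set, and a random sample is unlikely to miss a large one. This paper turns that observation into a proof.

### A. Main Contributions

Let $\mu$ be a Borel probability measure on a bounded domain $\Omega\subset\mathbb R^d$. Let $\mathrm C(\Omega)$ be the space of bounded continuous real functions on $\Omega$, with the supremum norm $\|\cdot\|_{\mathrm L^\infty}$. A *model class* is a nonempty compact set $\mathcal F\subset\mathrm C(\Omega)$, and we put $b:=\sup_{f\in\mathcal F}\|f\|_{\mathrm L^\infty}$. An unknown $f_0\in\mathcal F$ is observed through
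$$y_i=f_0(x_i),\qquad i=1,\dots,n,\tag{1}$$
at independent sites $x_i$ with law $\mu$. The *averaged sampling number* is
$$s_n^{\rm ave}(\mathcal F)_{\mathrm L^2_\mu}:=\inf_{\widehat f}\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\widehat f\|_{\mathrm L^2_\mu},\tag{2}$$
where $\widehat f$ ranges over measurable functions of the data. We denote the set of interpolants, and the error of the worst one, by
$$S:=\{f\in\mathcal F: f(x_i)=y_i\text{ for all }i\},\qquad R_n(f_0):=\max_{f\in S}\|f-f_0\|_{\mathrm L^2_\mu}.\tag{3}$$

Write $N_\varepsilon$ for the least number of closed balls of radius $\varepsilon$ in $\mathrm C(\Omega)$ that cover $\mathcal F$. The entropy numbers are $\varepsilon_k:=\inf\{\varepsilon>0:N_\varepsilon\le2^k\}$ for $k\ge0$. The following theorem, proved in Section III-A, contains [11, Theorem 1].

**Theorem 1.** *Suppose that $\varepsilon_k\le Ck^{-\alpha}$ for some $C,\alpha>0$ and all $k\ge1$. Then, for every $\mu$ and every $n\ge1$,*
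$$s_n^{\rm ave}(\mathcal F)_{\mathrm L^2_\mu}\le\sup_{f_0\in\mathcal F}\mathbf E R_n(f_0)\le(2C+3b)\,n^{-\frac{\alpha}{2\alpha+1}}.\tag{4}$$
*In particular, every interpolant $\widehat f\in\mathcal F$ of the data attains this bound.*

**Corollary 2.** *If $\mathcal F$ is the unit ball of a Banach space $\mathcal X$, then every interpolant of minimal $\mathcal X$-norm attains the bound in* (4).

Indeed, such an interpolant has norm at most $\|f_0\|_{\mathcal X}\le1$, so it belongs to $S$.

*Remark 3.* The statement in [11] also assumes that $\mathcal F$ is star-shaped, that $\varepsilon_k\gtrsim k^{-\alpha}$, and that $n$ is large enough. We use none of these assumptions.

In Section IV we show that the same argument gives a strictly better rate for every $\alpha$. The proof of Theorem 1 does not depend on that section.

### B. Relation to Existing Work

The proof in [11] imports a uniform comparison of empirical and population norms [13, Theorem 14.1] and an entropy-integral bound for localized Rademacher complexities [13, Corollary 14.3]. These rest on Talagrand's concentration inequality, symmetrization, contraction, and chaining. The evaluation of the integral in [11] carries a factor $2\alpha/(2\alpha-1)$ and, as written, applies to $\alpha>1/2$.

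The shortest earlier route to this rate that we know is the single-scale analysis of least squares, as in Cucker and Smale [5] and Konyagin and Temlyakov [8]. There one bounds the variance of the loss by its mean and applies Bernstein's inequality at each element of a cover. The resulting comparison of empirical and population risks is then transferred to the whole class, and integrating its tail gives an expectation. We keep the cover and dispense with the other steps. No empirical average appears in our proof, and the only probability we need is known exactly.

The ingredients are classical. Counting the sets that a sample can miss is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler, and Warmuth [3] for finite classes of classifiers. Bounding an expected maximum by a sum of exponentials is a standard device [4, Section 2.5]. The measure of the set where a real-valued interpolant errs by more than a threshold was studied by Anthony and Bartlett [1], and more recently in [2], [7], using symmetrization and combinatorial dimensions. Integration over the threshold, which we use in Section IV, appears in [7], and a related entropy integral governs online regression in [6]. Our contribution is the direct reduction of Theorem 1 to the finite argument of [3].

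Entropy bounds are also known for neighboring problems. Ullrich [12] treats recovery in the uniform norm from optimally placed points, and Kosov and Temlyakov [9] treat the discretization of integral norms by chaining. See [10, Section 5.2] for a survey of entropy bounds on sampling numbers.

## II. Preliminaries

Logarithms are natural. By definition, $N_\varepsilon\le2^k$ whenever $\varepsilon>\varepsilon_k$. A class that is only relatively compact may be replaced by its closure, since this preserves $b$ and $N_\varepsilon$ and can only enlarge $S$.

The first inequality in (4) says that returning an interpolant is an admissible algorithm. For completeness, we check the measurability involved. If $K\subset\mathcal F$ is compact, then the data interpolated by some member of $K$ form a closed subset of $(\Omega\times\mathbb R)^n$, as one sees by extracting a uniformly convergent subsequence. Taking $K=\{f\in\mathcal F:\|f-f_0\|_{\mathrm L^2_\mu}\ge t\}$ shows that $R_n(f_0)$ is measurable. Next, write $\mathcal F$ as a finite union of compact sets of diameter at most $\eta$, and return a fixed element of the first set that contains an interpolant. This rule is measurable and has error at most $R_n(f_0)+\eta$. Letting $\eta\to0$ gives the first inequality in (4).

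## III. Main Results

We first show that all interpolants are close to $f_0$ outside sets of small measure.

**Lemma 4.** *For each $f_0\in\mathcal F$ and $\varepsilon>0$, there is a random variable $Z$ such that*
$$\mu\{|f-f_0|>2\varepsilon\}\le Z\ \text{ for all }f\in S,\qquad\text{and}\qquad\mathbf EZ\le\frac{\log N_\varepsilon}{n}.\tag{5}$$

*Proof.* Let $g_1,\dots,g_{N_\varepsilon}$ be the centers of an $\varepsilon$-cover of $\mathcal F$, and define the deterministic sets
$$A_j:=\{x\in\Omega:|g_j(x)-f_0(x)|>\varepsilon\}.$$
Call $A_j$ *missed* if it contains no data site. This happens with probability $(1-\mu(A_j))^n$.

Given $f\in S$, choose $j$ with $\|f-g_j\|_{\mathrm L^\infty}\le\varepsilon$. Then $A_j$ is missed, because $f=f_0$ at the sites. Outside $A_j$, the triangle inequality gives $|f-f_0|\le2\varepsilon$. The first claim therefore holds with $Z$ the largest measure of a missed $A_j$. (There is always a missed one, since $f_0\in S$.) By Jensen's inequality and $1-t\le \mathrm e^{-t}$,
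$$\mathrm e^{n\mathbf EZ}\le\mathbf E\,\mathrm e^{nZ}\le\mathbf E\sum_{j:\,A_j\text{ missed}}\mathrm e^{n\mu(A_j)}=\sum_{j=1}^{N_\varepsilon}\mathrm e^{n\mu(A_j)}\big(1-\mu(A_j)\big)^n\le N_\varepsilon.\qquad\square$$

### A. Proof of Theorem 1

*Proof.* Let $m:=\lceil n^{1/(2\alpha+1)}\rceil$ and $\varepsilon>Cm^{-\alpha}$, so that $\log N_\varepsilon\le m$. Since $|f-f_0|\le2b$ everywhere, Lemma 4 gives $R_n(f_0)^2\le4\varepsilon^2+4b^2Z$ with $\mathbf EZ\le m/n$. Taking expectations and letting $\varepsilon\downarrow Cm^{-\alpha}$, we obtain
$$\big(\mathbf ER_n(f_0)\big)^2\le\mathbf E\big[R_n(f_0)^2\big]\le4C^2m^{-2\alpha}+\frac{4b^2m}{n}\le(4C^2+8b^2)\,n^{-\frac{2\alpha}{2\alpha+1}}.$$
This holds for every $f_0\in\mathcal F$, and $4C^2+8b^2\le(2C+3b)^2$. $\square$

## IV. Discussion and Applications

Parhi and Adcock ask when the rate in Theorem 1 is sharp [11, Section V]. Applying Lemma 4 at every scale shows that it never is.

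**Theorem 5.** *For every model class $\mathcal F$, every $\mu$, every $f_0\in\mathcal F$, and every $n\ge1$,*
$$\mathbf E\big[R_n(f_0)^2\big]\le\frac4n\sum_{k=0}^{n-1}\varepsilon_k^2.\tag{6}$$

*Proof.* Fix $\eta>0$. Put $t_k:=2(\varepsilon_k+\eta)$ for $0\le k<n$, and $t_n:=0$. For $1\le k<n$, let $Z_k$ be given by Lemma 4 with $\varepsilon=t_k/2$, and put $Z_n:=1$. Then $\mathbf EZ_k\le k/n$ for $1\le k\le n$.

Let $f\in S$ and $h:=|f-f_0|$, so that $\mu\{h>t_k\}\le Z_k$. One ball of radius $t_0/2$ covers $\mathcal F$, so $h\le t_0$. Hence
$$h^2\le\sum_{k=1}^n(t_{k-1}^2-t_k^2)\,\mathbf 1_{\{h>t_k\}},$$
because the sum telescopes to $t_{j-1}^2$ wherever $t_j<h\le t_{j-1}$. The coefficients are nonnegative. Integrating over $\Omega$, maximizing over $f\in S$, and taking expectations gives
$$\mathbf E\big[R_n(f_0)^2\big]\le\sum_{k=1}^n(t_{k-1}^2-t_k^2)\frac kn=\frac1n\sum_{k=0}^{n-1}t_k^2.$$
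Now let $\eta\to0$. $\square$

Since $\varepsilon_0\le b$, the hypothesis of Theorem 1 yields, for $n\ge2$,
$$s_n^{\rm ave}(\mathcal F)_{\mathrm L^2_\mu}\lesssim r_n(\alpha):=\begin{cases}n^{-\alpha},&\alpha<1/2,\\ n^{-1/2}\sqrt{\log n},&\alpha=1/2,\\ n^{-1/2},&\alpha>1/2.\end{cases}\tag{7}$$
The constant depends only on $C$, $b$, and $\alpha$, and every interpolant in $\mathcal F$ attains the bound. In all three cases, $r_n(\alpha)=o(n^{-\alpha/(2\alpha+1)})$.

This improves both applications in [11, Section IV], using the entropy estimates recorded there. For the unit ball of $\mathrm W^{s,p}(\Omega)$, with $\Omega$ Lipschitz and $s>d/p$, we have $\alpha=s/d$, so $r_n(s/d)$ replaces $n^{-s/(2s+d)}$. For the unit ball of the $\mathrm{ReLU}^k$ variation space with $k\ge1$, any $\alpha<\frac12+\frac{2k+1}{2d}$ is admissible, so the exponent $\frac12$ replaces $\frac{2k+d+1}{2(2k+2d+1)}$.

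The standard argument of flipping unobserved signs shows that (7) cannot be improved uniformly in $\mu$.

**Proposition 6.** *For each $\alpha>0$, there is a convex symmetric model class with $\varepsilon_k\asymp k^{-\alpha}$ and $\sup_\mu s_n^{\rm ave}(\mathcal F)_{\mathrm L^2_\mu}\asymp r_n(\alpha)$.*

*Proof.* Choose continuous functions $\varphi_k:\Omega\to[0,1]$ with disjoint supports, and points $z_k$ with $\varphi_k(z_k)=1$. Let
$$\mathcal F:=\Big\{\sum_{k\ge1}c_k\varphi_k:\ |c_k|\le k^{-\alpha}\Big\}.$$
Discretizing the first $m$ coefficients and discarding the rest gives
$$N_{m^{-\alpha}}\le\prod_{k\le m}2(m/k)^\alpha\le(2\mathrm e^\alpha)^m.$$
The $2^m$ functions $\sum_{k\le m}\pm k^{-\alpha}\varphi_k$ are $2m^{-\alpha}$-separated, so $\varepsilon_{m-1}\ge m^{-\alpha}$. Thus the closed set $\mathcal F$ is compact and $\varepsilon_k\asymp k^{-\alpha}$. The upper bound on the sampling numbers follows from (7).

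For the lower bound, let $\mu$ be uniform on $z_1,\dots,z_{2n}$, and consider the targets $f_0=\sum_{k\le2n}\pm k^{-\alpha}\varphi_k$. Given the sites, let $U$ be the set of $k\le2n$ for which $z_k$ is not sampled, and put $h_U:=\sum_{k\in U}k^{-\alpha}\varphi_k$. Reversing the signs indexed by $U$ preserves the data and moves $f_0$ a distance $2\|h_U\|_{\mathrm L^2_\mu}$. By the triangle inequality, the error of any algorithm, averaged over all signs, is at least $\|h_U\|_{\mathrm L^2_\mu}$. Each $k\le2n$ belongs to $U$ with probability at least $1/2$, so
$$s_n^{\rm ave}(\mathcal F)_{\mathrm L^2_\mu}\ge\mathbf E\|h_U\|_{\mathrm L^2_\mu}\ge\|\mathbf Eh_U\|_{\mathrm L^2_\mu}\ge\frac12\Big(\frac1{2n}\sum_{k=1}^{2n}k^{-2\alpha}\Big)^{1/2}\asymp r_n(\alpha).\qquad\square$$

## V. Conclusion and Future Work

The entropy bound of Parhi and Adcock follows from the probability that a random sample misses a fixed set. One scale gives their theorem, and summing over scales gives the optimal rate that is uniform in $\mu$.

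The measure in Proposition 6 is discrete and depends on $n$, so that result leaves room for faster decay when the class and the measure are fixed. It remains to identify simple joint conditions on $\mathcal F$ and $\mu$ under which an equally short argument gives exponents larger than $1/2$.
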